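# Effective Diameter in Sliding Windows: Tight Memory Bounds for General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-effective diameter of a set of points is the $\alpha$-quantile of its pairwise distances. We determine, up to polylogarithmic factors, the memory needed to estimate it over a sliding window of a stream from an arbitrary metric space, when the error in rank must be a small fraction of $\min\{\alpha,1-\alpha\}$. A single randomized sketch of polylogarithmic size gives ratio $2+\varepsilon$ for all $\alpha\le 1/2$ and ratio $5+\varepsilon$ for all $\alpha\ge 1/2$. Both constants are optimal in the distance-oracle model. For better ratios, the memory is $\tilde\Theta(1/\alpha)$ in the lower tail. In the upper tail it is $\tilde\Theta((1-\alpha)^{-1/4})$ for ratios between 3 and 5, $\tilde\Theta((1-\alpha)^{-1/2})$ between 2 and 3, and $\tilde\Theta((1-\alpha)^{-1})$ between 1 and 2. The previous algorithm required memory exponential in the doubling dimension. Our lower-tail sketch estimates the size of a similarity self-join in any metric space using distance evaluations only.

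## 1 Introduction

Many data sources produce items faster than they can be stored, and only the recent items matter for the analysis. In the *sliding window* model [8], an algorithm reads the stream once and answers queries about the set $W$ of the last $N$ items, using memory much smaller than $N$. Often the items, such as strings, trajectories or graphs, have no useful coordinates and can be compared only through a distance function.

A basic summary of such data is the distribution of the $N^2$ pairwise distances. Its cumulative form is the *neighborhood function*, and its $\alpha$-quantile is the *$\alpha$-effective diameter* [17]. The lower tail counts near-duplicates, that is, it gives the size of a similarity self-join. The upper tail measures spread in the presence of noise: $z$ outliers affect about $2zN$ distances, so ignoring them corresponds to $1-\alpha\approx 2z/N$. Uniform sampling handles the middle of the distribution, but its cost grows in inverse proportion to the mass of the tail.

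In this paper we show that both tails can be sketched in polylogarithmic memory in every metric space, and we find the tradeoff between memory and approximation ratio.

### 1.1 Related Work

For the diameter ($\alpha=1$), Cohen-Addad, Schwiegelshohn and Sohler [7] give a sliding window $(3+\varepsilon)$-approximation in general metrics. They also show that a randomized algorithm with ratio below 3 must store $\Omega(N^{1/3})$ points. Blank et al. [3] extend the upper bound to arbitrary expiration times. For the related $k$-center problem, Giliberti, Hajiaghayi and Monemizadeh [12] recently proved that the optimal ratio is $4+\varepsilon$. The variant with outliers is studied in [9, 18].

Pellizzoni, Pietracaprina and Pucci [18] give the only sliding window algorithm for the effective diameter of which we are aware. It is deterministic, has ratio $1+\varepsilon$, and allows a small multiplicative slack in $\alpha$. It needs a lower bound $\eta$ on the ratio between the effective diameter and the diameter, and its memory is proportional to $(O(1)/(\varepsilon\eta))^D$, where $D$ is the doubling dimension. They ask whether the exponential dependence on $D$ in their algorithms can be reduced, for instance by randomization.

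The number of pairs at distance zero is the second frequency moment, which can be sketched by hashing [1]. Hashing does not apply to near-duplicates in a general space. For arbitrary similarity functions, Liu and Zhang prove polynomial and linear space lower bounds for moment estimation [13, 14]. Zhang [19] obtains sublinear space for Gaussian similarity in fixed dimension. Our results show that the triangle inequality alone is enough for polylogarithmic space.

We use several known ideas:

- random priorities and threshold estimators [2, 10];
- counting the later occurrences of a sampled item [1], and using this count to decide which samples to drop [4];
- attraction points [7], and opening centers at random [15];
- taking the minimum of unbiased estimators, each of which dominates a variable of small variance [13].

Our randomized lower bounds refine the hidden-point construction of [7], and use a coupling with an unperturbed run as in [12]. Our deterministic lower bound is a streaming counterpart of the query lower bounds in [6, 11, 16].

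### 1.2 Our Contribution

Let $C(r)$ be the number of ordered pairs of window points at distance at most $r$, and let $F(r)=N^2-C(r)$. Let $\lambda>0$ be an accuracy parameter. Our results are the following.

- An algorithm with polylogarithmic memory that returns a value between $(1-\lambda)C(r)$ and $(1+\lambda)C(2r)$ (Theorem 1).
- An algorithm with polylogarithmic memory that returns a value between $F(5r)$ and $(1+\lambda)F(r)$ (Corollary 1).
- Matching upper and lower bounds for the effective diameter (Theorems 4–6). For $\min\{\alpha,1-\alpha\}\ge 4/N$ and a constant ratio $c$, the memory is as follows, up to polylogarithmic factors.

| | $1<c<2$ | $2<c<3$ | $3<c<5$ | $c>5$ |
|---|---|---|---|---|
| $\alpha\le 1/2$ | $\alpha^{-1}$ | $1$ | $1$ | $1$ |
| $\alpha\ge 1/2$ | $(1-\alpha)^{-1}$ | $(1-\alpha)^{-1/2}$ | $(1-\alpha)^{-1/4}$ | $1$ |

- Ratio $1+\varepsilon$ for all $\alpha$, with memory $(O(1)/\varepsilon)^D$ times a polylogarithmic factor and no parameter $\eta$ (Theorem 4).
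- A proof that deterministic algorithms need $N^{\Omega(1)}$ memory for every constant ratio, even for constant $\alpha$ (Theorem 7).

These results answer the question of [18] for the effective diameter. Above ratio 5, randomization removes all dependence on $D$, and it is necessary for doing so. Below ratio 5, an algorithm that works for every $\alpha$ needs memory exponential in $D$, even if it is randomized. In particular, the effective diameter is strictly harder than the diameter, whose threshold is 3. For the diameter itself, Theorem 5 raises the randomized bound of [7] to $\Omega(\sqrt N)$.

### 1.3 Organization of the Paper

Section 2 fixes the model and recalls two tools. Sections 3 and 4 give the algorithms for near and far pairs, and Section 5 applies them to the effective diameter. Section 6 proves the lower bounds. Section 7 lists open problems.

## 2 Preliminaries

We identify each stream point with its arrival time, so $x<y$ means that $x$ is older than $y$. Repeated points are distinct arrivals at distance zero. At time $t\ge N$ the window is $W=[t-N+1,t]$, and its points are *active*. The stream does not depend on the random choices of the algorithm, and all probabilities refer to an arbitrary fixed query time $t$.

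We work in the *distance-oracle model* of [7, 12]. Distances can be evaluated only among the stored points and the arriving point, and a discarded point cannot be recovered. Upper bounds count all memory words, where a word holds a point or a number. Lower bounds count only the points stored between consecutive arrivals, and allow unlimited additional memory.

Throughout, $1/N\le\lambda\le 1/2$, and $\delta\le 1/3$ is the failure probability. In Section 5 we assume known bounds $d_{\min}$ and $d_{\max}$ on the nonzero distances, and use a parameter $\beta\in(0,1]$. The notation $\tilde O$ hides factors polynomial in $1/\lambda$, $1/\beta$, $\log N$, $\log(1/\delta)$ and $\log(d_{\max}/d_{\min})$.

### 2.1 Definition of the Problems

For $r\ge0$, let $B(x,r)=\{y\in W:\mathrm{dist}(x,y)\le r\}$, and let
$$C(r)=\sum_{x\in W}|B(x,r)|,\qquad F(r)=N^2-C(r),\qquad f(r)=F(r)/2 .$$
Thus $f(r)$ counts the pairs $x<y$ in $W$ at distance greater than $r$. For $\alpha\in(0,1]$, the *$\alpha$-effective diameter* is
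$$\Delta^\alpha=\min\{r\ge 0: C(r)\ge\alpha N^2\}.$$

**Definition 1.** Let $\tau=\min\{\alpha,1-\alpha\}$. A number $\hat\Delta$ is a *$(c,\lambda)$-estimate* of $\Delta^\alpha$ if
$$\Delta^{\alpha-\lambda\tau}\le\hat\Delta\le c\,\Delta^{\alpha+\lambda\tau}.$$

Our algorithms satisfy the stronger upper bound $\hat\Delta\le c\Delta^\alpha$. Our lower bounds hold already for $\lambda=1/2$.

### 2.2 Doubling Dimension

The *doubling dimension* of the stream is the least $D$ such that, in the space formed by its points, every ball is covered by at most $2^D$ balls of half the radius. A stream with $n$ distinct points has $D\le\log_2 n$. Applying the definition $j$ times gives the *packing bound*: a ball of radius $R$ contains at most $2^{jD}$ points with pairwise distances greater than $R/2^{j-1}$. The algorithms whose bounds involve $D$ are given an upper bound on it.

### 2.3 Two Tools

**Lemma 1 (Busch and Tirthapura [5]).** *Suppose that timestamped items arrive in arbitrary order, and that at most $M$ of them have an active timestamp at any time. A deterministic structure of $O(\lambda^{-1}\log N\log M(\log N+\log M))$ bits returns the number of items with an active timestamp, within a factor $1\pm\lambda$.*

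We use this structure as a *ledger*. An amount in $[1,N^{O(1)}]$ can be *credited* to an active point. The ledger returns, within a factor $1\pm\lambda$, the total credited to the currently active points, including those that are no longer stored. To obtain this from Lemma 1, enter an amount $v$ as $\lceil 3v/\lambda\rceil$ items and use accuracy $\lambda/3$. Our totals are $N^{O(1)}$, so a ledger takes $O(\lambda^{-1}\log^2N)$ words.

**Lemma 2.** *Let $Z\in[0,\infty]$ be a random variable and let $p\in(0,1]$. Let $Z^*$ be the median of $O(\log(1/\delta))$ independent values, each the minimum of $\lceil 2/p\rceil$ independent copies of $Z$.*

1. *If $\Pr[Z\le b]\ge p$, then $\Pr[Z^*>b]\le\delta/2$.*
2. *If $\Pr[Z<a]\le p/20$, then $\Pr[Z^*<a]\le\delta/2$.*

*Proof.* In the first case, a minimum exceeds $b$ with probability at most $e^{-2}$. In the second, it falls below $a$ with probability at most $(3/p)(p/20)=0.15$. A Chernoff bound for the median gives both claims. ∎

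## 3 Counting Near Pairs

### 3.1 Algorithm

The algorithm has parameters $R\ge 0$ and $\kappa\ge1$. For general metrics we will take $R=2r$ and $\kappa=1$. Two points are *neighbors* if their distance is at most $R$. Let
$$H=\lceil\log_2(8N/\lambda)\rceil,\qquad s=\lceil 2^{14}\kappa H/\lambda^4\rceil .$$

Each point $x$ draws an independent *rank* $h(x)\in\{0,\dots,H\}$ with $\Pr[h(x)\ge i]=2^{-i}$. While it is stored, $x$ keeps a counter $n(x)$ of its neighbors from its own arrival onward, itself included. The *level* of $x$ is $\lfloor\log_2 n(x)\rfloor$.

A point competes for memory only with newer points of its own level. The competition raises its *threshold* $e(x)$, and $x$ is discarded when the threshold exceeds its rank. There are two ledgers: $X$ estimates the number of pairs of neighbors, and $V$ controls the variance.

**Algorithm 1: updateNear($t$)**

1. Discard the expired point, if it is stored.
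2. For each stored neighbor $x$ of $t$, increment $n(x)$, credit $2^{e(x)}$ to $x$ in $X$, and credit $2^{h(x)}$ to $x$ in $V$.
3. Draw $h(t)$. Store $t$ with $n(t)=1$ and $e(t)=0$, and credit $2^{h(t)}$ to $t$ in $V$.
4. Scan the stored points $x$ from newest to oldest. For each $i<H$ such that at least $s$ newer survivors of this scan have rank $i$ and the same level as $x$, set $e(x)\gets\max\{e(x),i+1\}$. Then discard $x$ if $h(x)<e(x)$.

We also write $X$ and $V$ for the exact totals credited to $W$. Set $Y=N+2X$, and define
$$Z=\begin{cases}\infty&\text{if some point of $W$ has rank $H$,}\\ \max\{Y,\ \lambda V/(8H)\}&\text{otherwise.}\end{cases}$$
A query returns $Z$, computed from the ledgers within a factor $1\pm\lambda$.

Points of rank $H$ do not affect other points, and the output is $\infty$ while one of them is active. The implementation therefore records only the arrival time of the latest such point. The analysis treats them as stored.

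### 3.2 Analysis

For $x\in W$ and $x\le u\le t$, let $n_u(x)$ be the number of neighbors of $x$ in $[x,u]$. Let $e_u(x)$ be the threshold that $x$ would have after step $u$ if it were exempt from being discarded.

The fate of a point is not affected by older points. Hence $e_u(x)$ depends only on the ranks of points newer than $x$. It is non-decreasing in $u$, and $x$ is stored after step $u$ exactly when $h(x)\ge e_u(x)$. For $x<y$ in $W$, define
$$\xi(x,y)=2^{e_{y-1}(x)}\,\mathbf 1[h(x)\ge e_{y-1}(x)],\qquad w(x)=2^{e_t(x)}-1 .$$
Then $X$ is the sum of $\xi(x,y)$ over all pairs of neighbors $x<y$ in $W$.

**Lemma 3.** *Conditioned on the ranks of the points newer than $x$, the variable $\xi(x,y)$ has mean $1$ and variance at most $w(x)$. Moreover, $\mathbb E[Y]=C(R)$ and $\mathbb E[V]\le H\cdot C(R)$.*

*Proof.* The conditioning fixes $e=e_{y-1}(x)$. The variable equals $2^e$ with probability $2^{-e}$, and zero otherwise. Its mean is $1$ and its variance is $2^e-1\le w(x)$. Summing the means gives $\mathbb E[Y]=C(R)$.

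For the last claim, note that $V\le\sum_{x\in W}2^{h(x)}n_t(x)$, that $\mathbb E[2^{h(x)}]=H/2+1\le H$, and that $\sum_x n_t(x)\le C(R)$. ∎

A single point may have a very large variance. The next lemma shows that the variances within a set of mutual neighbors have a small sum. It holds for every outcome of the ranks. We write $w(Q)=\sum_{x\in Q}w(x)$.

**Lemma 4.** *If $Q\subseteq W$ has diameter at most $R$, then $w(Q)\le 4V/s$.*

*Proof.* Let $n^*(x')$ be the last value taken by the counter of $x'$ up to time $t$, so that $V=\sum_{x'\in W}2^{h(x')}n^*(x')$.

Consider $x\in Q$ with $e_t(x)=i+1>0$. After some step $u\le t$ there were $s$ stored points $x'>x$ with rank $i$ and the same level as $x$. Charge $2\cdot2^{h(x')}/s$ to each of them. These charges add up to $2^{i+1}>w(x)$.

Suppose that $x$ charges $x'$. Since $Q$ consists of mutual neighbors and the two levels were equal at step $u$,
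$$|Q\cap[x,x')|\le n_u(x)<2n_u(x')\le 2n^*(x').$$
So $x$ is one of the last $2n^*(x')$ points of $Q$ before $x'$. The total charge to $x'$ is therefore at most $4\cdot 2^{h(x')}n^*(x')/s$. Summing over $x'$ proves the lemma. ∎

Lemma 4 does not make $Y$ concentrated. We will instead find a fractional set of pairs that is large and whose contribution to $Y$ is concentrated.

**Definition 2.** Let $a:W\times W\to[0,1]$ be symmetric, with $a(x,x)=1$, and with $a(x,y)=0$ whenever $\mathrm{dist}(x,y)>R$. Let $\rho(x)=\sum_y a(x,y)$ and $\mu=\sum_x\rho(x)$. We call $a$ an *$(R,\kappa)$-kernel of mass $\mu$* if every function $w:W\to[0,\infty)$ satisfies
$$\sum_{x\in W}w(x)\rho(x)^2\le\kappa\mu\max_Q w(Q),$$
where $Q$ ranges over the subsets of $W$ of diameter at most $R$.

**Lemma 5.** *In every metric space, $W$ has a $(2r,1)$-kernel of mass at least $C(r)$.*

*Proof.* Write $B(x)=B(x,r)$ and $b(x)=|B(x)|$. We use the cosine similarity of the balls,
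$$a(x,y)=\frac{|B(x)\cap B(y)|}{\sqrt{b(x)b(y)}} .$$
It is symmetric, lies in $[0,1]$, equals $1$ on the diagonal, and vanishes when $\mathrm{dist}(x,y)>2r$. With $g(v)=\sum_{x\in B(v)}b(x)^{-1/2}$, we have
$$\mu=\sum_{v\in W}g(v)^2,\qquad \rho(x)=b(x)^{-1/2}\sum_{v\in B(x)}g(v).$$

To bound the mass, pair $(v,x)$ with $(x,v)$ and use $\theta+1/\theta\ge2$, and then apply the Cauchy–Schwarz inequality:
$$C(r)\le\sum_v\sum_{x\in B(v)}\sqrt{b(v)/b(x)}=\sum_v\sqrt{b(v)}\,g(v)\le\sqrt{C(r)\,\mu}.$$
Hence $\mu\ge C(r)$.

By Cauchy–Schwarz again, $\rho(x)^2\le\sum_{v\in B(x)}g(v)^2$. Therefore
$$\sum_x w(x)\rho(x)^2\le\sum_v g(v)^2\,w(B(v))\le\mu\max_v w(B(v)).$$
Each ball $B(v)$ has diameter at most $2r$, which completes the proof. ∎

The kernel appears only in the analysis. The algorithm never computes it.

**Lemma 6.** *If $W$ has an $(R,\kappa)$-kernel of mass $\mu$, then*
$$\Pr[Z\le(1+\lambda)C(R)]\ge\lambda/4\qquad\text{and}\qquad\Pr[Z<(1-\lambda)\mu]\le\lambda/128 .$$

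*Proof.* By Lemma 3 and Markov's inequality, $Y>(1+\lambda)C(R)$ has probability at most $1/(1+\lambda)\le1-\lambda/2$. Likewise, $\lambda V/(8H)>C(R)$ has probability at most $\lambda/8$. Some point of $W$ has rank $H$ with probability at most $N2^{-H}\le\lambda/8$. The first claim follows.

For the second claim, let $M_x=2\sum_{y>x}a(x,y)(\xi(x,y)-1)$. Since $a\le1$ and $a$ vanishes on non-neighbors,
$$Y\ge N+2\sum_{x<y}a(x,y)\xi(x,y)=\mu+\sum_xM_x .$$

Expose the ranks from the newest point to the oldest. By Lemma 3, the $M_x$ are martingale differences. By the triangle inequality in $L^2$, the conditional variance of $M_x$ is at most $\sigma_x^2=4w(x)\rho(x)^2$. This quantity is determined before $h(x)$ is exposed. Definition 2 and Lemma 4 give
$$\sum_x\sigma_x^2\le16\kappa\mu V/s.$$

Let $\sigma^2=128\kappa H\mu^2/(\lambda s)$. Set $M'_x=M_x$ if $\sum_{x'\ge x}\sigma_{x'}^2\le\sigma^2$, and $M'_x=0$ otherwise. These are again martingale differences, and $\mathbb E[(\sum_xM'_x)^2]\le\sigma^2$.

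Suppose that $Z<(1-\lambda)\mu$. Then $V<8H\mu/\lambda$, so $M'_x=M_x$ for all $x$. Also $Y<(1-\lambda)\mu$, so $\sum_xM'_x<-\lambda\mu$. By Chebyshev's inequality, this has probability at most $\sigma^2/(\lambda\mu)^2\le\lambda/128$. ∎

**Theorem 1.** *For every metric space and every $r\ge0$, there is a sliding window algorithm that uses $O(\lambda^{-5}\log^3N\log(1/\delta))$ words and, with probability at least $1-\delta$, returns $\hat C(r)$ such that*
$$(1-\lambda)C(r)\le\hat C(r)\le(1+\lambda)C(2r).$$

*Proof.* Take $R=2r$ and $\kappa=1$. Combine Lemmas 5 and 6 with Lemma 2 for $p=\lambda/4$. Including the error of the ledgers, the result lies between $(1-\lambda)^2C(r)$ and $(1+\lambda)^2C(2r)$. Running the algorithm with $\lambda/3$ in place of $\lambda$ gives the stated interval.

After Line 4, at most $s$ points remain for each level and each rank below $H$. So one copy uses $O(sH\log N)$ words, including its ledgers. There are $O(\lambda^{-1}\log(1/\delta))$ copies. ∎

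For $r=0$, Theorem 1 approximates the second frequency moment within $1\pm\lambda$ using only equality tests.

### 3.3 Improved Approximation under Bounded Doubling Dimension

**Theorem 2.** *For streams of doubling dimension at most $D$, the value $C(r)$ can be estimated within a factor $1\pm\lambda$, with probability at least $1-\delta$, using $\tilde O(64^D)$ words.*

*Proof.* By the proof of Theorem 1, it suffices to show that $a(x,y)=\mathbf 1[\mathrm{dist}(x,y)\le r]$ is an $(r,64^D)$-kernel. Its mass is $C(r)$.

Choose a maximal set of centers in $W$ with pairwise distances greater than $r/2$. Partition $W$ into cells $Q_v$ by assigning each point to a center $v$ within distance $r/2$. The cells have diameter at most $r$, so $\sum_v|Q_v|^2\le C(r)$.

Write $v'\sim v$ if $\mathrm{dist}(v,v')\le2r$. By the packing bound, each center is related to at most $8^D$ centers. For $x\in Q_v$,
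$$\rho(x)^2\le\Big(\sum_{v'\sim v}|Q_{v'}|\Big)^2\le8^D\sum_{v'\sim v}|Q_{v'}|^2 .$$
Multiplying by $w(x)$ and summing gives $\sum_xw(x)\rho(x)^2\le64^DC(r)\max_vw(Q_v)$. ∎

## 4 Counting Far Pairs

Fix $r\ge0$, $c\ge1$ and $m\in[1/2,N^2]$. A *$c$-tester* must accept if $f(r)\le m$, and must reject if $f(cr)\ge(1+\lambda)m$. Let $\zeta=m/N$ and $z=\max\{1,\zeta\}$, and define
$$\Phi_1=\frac Nz,\qquad\Phi_2=\sqrt{\frac Nz},\qquad\Phi_3=1+\sqrt{\frac{\sqrt m}{z}},\qquad\Phi_5=1. \tag{1}$$
We give one algorithm that, under four settings of its parameters, is a $c$-tester with memory $\tilde O(\Phi_c)$.

### 4.1 Algorithm

The algorithm keeps a sample of the window. It lowers the sampling probability of a point $x$ once many newer points are known to lie within distance $(c-1)r$ of $x$. Any point at distance greater than $cr$ from $x$ is at distance greater than $r$ from all of these points, so they can supply the far pairs in place of $x$.

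The parameters $k$, $q$ and $L$ are set as follows.

| $c$ | $k$ | $q$ | $L$ |
|---|---|---|---|
| $1$ | $1$ | $0$ | $\infty$ |
| $2$ | $1$ | $0$ | $\lceil\sqrt{zN}\rceil$ |
| $3$ | $1$ | $1/\sqrt{2m}$ | $\lceil(z\sqrt m)^{1/2}\rceil$ |
| $5$ | $1$ | $1/z$ | $\infty$ |

In all cases $L\ge\zeta$.

The algorithm holds at most $k$ *anchors*, which may be expired. Each point is *marked* independently with probability $q$. An arriving point within distance $(c-1)r/2$ of an anchor joins the *cluster* of the oldest such anchor. Otherwise the point is *free*.

A marked free point remains free, and also becomes an anchor with a new, empty cluster. If there are already $k$ anchors, all of them are first dismissed, and their clusters receive no further points. Clusters are not stored.

The *weight* $\omega_u(x)$ of $x$ after step $u$ is defined as follows.

- If $x$ is in a cluster, $\omega_u(x)$ is the maximum of $\zeta$ and the number of points of that cluster in $[x,u]$.
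- If $x$ is free, it is *saturated* once at least $L$ free points of $[x,u]$ lie within distance $(c-1)r$ of it. Its weight is $\zeta$ before saturation and $L$ afterwards.

Weights never decrease, and a stored point can maintain its weight with one label and one counter. Let $K=6400/\lambda^3$ and $\pi_u(x)=\min\{1,K/\omega_u(x)\}$. Each point draws an independent uniform value $U(x)\in[0,1]$. The sample has a capacity $s$, fixed in the proof of Theorem 3. There is one ledger, with accuracy $\lambda/16$.

**Algorithm 2: updateFar($t$)**

1. Remove the expired point from the sample, if present.
2. For each sampled $x$ with $\mathrm{dist}(x,t)>r$, credit $1/\pi_{t-1}(x)$ to $x$.
3. Assign $t$ to a cluster or declare it free, and update the anchors.
4. Add $t$ to the sample and update the weights. Remove every $x$ with $U(x)>\pi_t(x)$.
5. If the sample has more than $s$ points, remove the oldest one and record that it has *overflowed*.

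A query accepts if no active point has overflowed and the ledger reports at most $(1+3\lambda/8)m$. Only the most recent overflow has to be remembered.

### 4.2 Analysis

The weights depend on the marks but not on the values $U(x)$. Write $\omega(x,y)=\omega_{y-1}(x)$, and define
$$X=\sum_{\substack{x<y\text{ in }W\\ \mathrm{dist}(x,y)>r}}\frac{\mathbf 1[U(x)\le\pi_{y-1}(x)]}{\pi_{y-1}(x)} . \tag{2}$$
Then $\mathbb E[X]=f(r)$. If no point of $W$ has overflowed, $X$ is the total credited to $W$.

**Lemma 7.** *Let $x<y$ be in $W$, with $\omega(x,y)>\zeta$. There is a set $T(x,y)\subseteq[x,y)$ of exactly $\omega(x,y)$ points such that each $x'\in T(x,y)$ satisfies $\mathrm{dist}(x,x')\le(c-1)r$ and $\omega(x',y)\le\omega(x,y)$.*

*Proof.* If $x$ is in a cluster, take the points of that cluster in $[x,y)$. They all lie within $(c-1)r/2$ of one anchor, and a newer member of a cluster never has larger weight than an older one. If $x$ is free, it is saturated. Take $L$ of the points that saturate it. They are free, so their weights are at most $L$. ∎

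**Lemma 8.** *Fix the marks, and suppose that $f(cr)\ge(1+\lambda)m$. There is a set $G$ of pairs $x<y$ in $W$, all at distance greater than $r$, such that $|G|\ge(1+\lambda)m$ and*
$$\sum_{y:(x,y)\in G}\omega(x,y)\le2|G|\quad\text{for every }x\in W .$$

*Proof.* Let $P_x$ be the set of points $y>x$ in $W$ with $\mathrm{dist}(x,y)>cr$ and $\omega(x,y)>\zeta$.

*Case 1: $\sum_{y\in P_x}\omega(x,y)\le(1+\lambda)m$ for every $x$.* Let $G$ consist of all pairs at distance greater than $cr$. For each $x$, the sum in the statement is at most $(1+\lambda)m+\zeta N\le2|G|$.

*Case 2: the inequality fails for some $x$.* Let
$$G=\{(x',y):y\in P_x,\ x'\in T(x,y)\}.$$
By Lemma 7, these pairs have distance greater than $cr-(c-1)r=r$, and
$$|G|=\sum_{y\in P_x}\omega(x,y)>(1+\lambda)m.$$
For each $x'$, the sum in the statement is at most $\sum_{y\in P_x}\omega(x,y)=|G|$. ∎

We now bound the size of the sample. Define the *load*, a function of the marks, as
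$$\Lambda=\max_{u\in W}\sum_{x\in W,\,x\le u}\pi_u(x).$$

**Lemma 9.** *If $f(r)\le m$, then $\mathbb E[\Lambda]=O(K\Phi_c\log N)$.*

*Proof.* Let $I$ be the number of free points in $W$, and let $A$ be the number of points of $W$ that become anchors. Let $I'$ be the maximum, over $u\in W$, of the number of free points of $W$ that have arrived and are unsaturated after step $u$.

At most $A+k$ clusters meet $W$. At any step, the $j$-th newest member of a cluster has sampling probability at most $K/j$. Since $\min\{1,K/\zeta\}\le K/z$,
$$\Lambda\le K\Big((A+k)(1+\ln N)+\frac IL+\frac{I'}z\Big). \tag{3}$$
Whether a point is free depends only on earlier marks. Hence $\mathbb E[A]=q\,\mathbb E[I]$.

Call $x\in W$ *central* if $|B(x,r)|>N/2$. At most $2f(r)/(N/2)\le4\zeta$ points are non-central. The balls of two central points intersect, so central points are pairwise within distance $2r$.

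*Case $c=1$.* Here $A=0$, $L=\infty$ and $I'\le N$, and the claim follows from (3).

*Case $c=2$.* Here $A=0$ and all points are free. Suppose that $x$ is unsaturated after step $u$ and that $[x,u]$ has at least $2L$ points. Then more than $L$ later points are at distance greater than $r$ from $x$. Hence $I'\le2L+m/L\le3L$, because $m\le zN\le L^2$. Both $N/L$ and $3L/z$ are $O(\Phi_2)$.

*Case $c=3$.* The expected number of free points of $W$, up to and including the first marked one, is at most $1/q$. Each later free point is at distance greater than $r$ from the current anchor, which is an earlier marked point of $W$. In expectation, at most $qm$ pairs at distance greater than $r$ have a marked older endpoint. Therefore
$$\mathbb E[I]\le1/q+qm\le3\sqrt m,\qquad\mathbb E[A]\le1+q^2m=3/2 .$$
Since $(c-1)r=2r$, at any step all central free points except the newest $L-1$ are saturated. So $I'\le L+4\zeta$. Both $\sqrt m/L$ and $(L+4\zeta)/z$ are $O(\Phi_3)$.

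*Case $c=5$.* We use only $q=1/z$, $L=\infty$, and the following property, which holds with $k=1$:
$$\text{no $k+1$ central points have all pairwise distances greater than }(c-1)r/2. \tag{4}$$

Number the anchors of the whole stream $0,1,2,\dots$ in order of creation. For each $j$, call the anchors numbered $jk,\dots,(j+1)k$ a *group*. Each member of a group was found free while all earlier members were still anchors. So the pairwise distances within a group exceed $(c-1)r/2$. By (4), a group contained in $W$ includes a marked non-central point.

Let $b$ be the number of marked non-central points, so that $\mathbb E[b]\le4\zeta q\le4$. An anchor belongs to at most two groups, and $W$ contains at least $\lfloor A/k\rfloor-1$ whole groups. Hence $A\le k(2b+2)$ and $\mathbb E[A]\le10k$. It follows that $\mathbb E[I']\le\mathbb E[I]\le10kz$. By (3), $\mathbb E[\Lambda]=O(Kk\log N)$. ∎

**Theorem 3.** *For every metric space and each $c\in\{1,2,3,5\}$, there is a sliding window $c$-tester that errs with probability at most $\delta$ and uses $O(\lambda^{-5}\Phi_c\log^2N\log(1/\delta))$ words.*

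*Proof.* Let $\Lambda_0=O(K\Phi_c\log N)$ be the bound of Lemma 9, and set
$$s=\lceil120\Lambda_0/\lambda+\log_2(20N/\lambda)\rceil.$$
Given the accuracy of the ledger, one copy accepts if $X\le(1+\lambda/4)m$ and no point of $W$ has overflowed. It rejects if $X>(1+\lambda/2)m$.

Suppose first that $f(r)\le m$. If a point of $W$ overflows at step $u$, then more than $s$ points $x\in W$ with $x\le u$ satisfy $U(x)\le\pi_u(x)$.

With probability at least $1-\lambda/20$, the marks give $\Lambda\le20\Lambda_0/\lambda\le s/6$. For such marks, the number of these points is a sum of independent indicators with mean at most $s/6$. By a Chernoff bound, it exceeds $s$ with probability at most $2^{-s}$. A union bound over $u\in W$ shows that the total probability of an overflow in $W$ is at most $\lambda/10$.

By Markov's inequality, $\Pr[X\le(1+\lambda/4)m]\ge\lambda/5$. So the copy accepts with probability at least $\lambda/10$.

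Suppose now that $f(cr)\ge(1+\lambda)m$. Fix the marks and take $G$ from Lemma 8. Let $X_G\le X$ be the part of the sum (2) indexed by $G$. Its mean is $|G|$, and the term of $(x,y)$ has variance $1/\pi_{y-1}(x)-1\le\omega(x,y)/K$.

Let $G_x=\{y:(x,y)\in G\}$. Terms with different $x$ are independent, so
$$\mathrm{Var}[X_G]\le\sum_x\Big(\sum_{y\in G_x}\sqrt{\omega(x,y)/K}\Big)^2\le\sum_x\frac{|G_x|}K\sum_{y\in G_x}\omega(x,y)\le\frac{2|G|^2}K .$$
Acceptance requires $X_G\le(1+\lambda/2)m\le(1-\lambda/4)|G|$. By Chebyshev's inequality, this has probability at most $32/(\lambda^2K)=\lambda/200$.

Encode acceptance as $0$ and rejection as $1$, and apply Lemma 2 with $p=\lambda/10$. Each of the $O(\lambda^{-1}\log(1/\delta))$ copies uses $O(s+k+\lambda^{-1}\log^2N)$ words. ∎

**Corollary 1.** *With $\tilde O(1)$ words, one can return a value $\hat F(r)$ that satisfies $F(5r)\le\hat F(r)\le(1+\lambda)F(r)$ with probability at least $1-\delta$.*

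*Proof.* Run a 5-tester for each value $m=(1+\lambda)^i/2\le N^2$ with $i\ge0$, dividing the failure probability among them. Let $\hat m$ be the least accepted value. Return $0$ if $\hat m=1/2$, and $2(1+\lambda)\hat m$ otherwise.

Assume that all testers are correct. Then $f(5r)<(1+\lambda)\hat m$, which gives $f(5r)=0$ when $\hat m=1/2$. If $\hat m>1/2$, the preceding value was rejected, so $\hat m<(1+\lambda)f(r)$. The output therefore lies in $[F(5r),(1+\lambda)^2F(r)]$. Replace $\lambda$ by $\lambda/3$. ∎

### 4.3 Improved Approximation under Bounded Doubling Dimension

**Corollary 2.** *Let $\varepsilon\in(0,1]$. For streams of doubling dimension at most $D$, Corollary 1 holds with $1+\varepsilon$ in place of $5$, using $\tilde O((16/\varepsilon)^D)$ words.*

*Proof.* Take $c=1+\varepsilon$, $k=\lfloor(16/\varepsilon)^D\rfloor$, $q=1/z$ and $L=\infty$. The central points lie in a ball of radius $2r$, so the packing bound with $j=\lceil\log_2(8/\varepsilon)\rceil$ gives (4). The last case of Lemma 9 then gives $\mathbb E[\Lambda]=O(Kk\log N)$. The remaining arguments are unchanged. ∎

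## 5 Effective Diameter Estimation

For $\alpha\ge1/2$, the symbols $\Phi_c$ now denote the quantities (1) for $m=(1-\alpha)N^2/2$. When $1-\alpha\ge2/N$, the values $\Phi_1,\Phi_2,\Phi_3$ have order $(1-\alpha)^{-1}$, $(1-\alpha)^{-1/2}$ and $(1-\alpha)^{-1/4}$, respectively.

**Theorem 4.** *Each of the following can be computed over a sliding window with probability at least $1-\delta$.*

1. *With $\tilde O(1)$ words, simultaneously for all $\alpha$: a $(2(1+\beta),\lambda)$-estimate when $\alpha\le1/2$, and a $(5(1+\beta),\lambda)$-estimate when $\alpha\ge1/2$.*
2. *With $\tilde O(\Phi_c)$ words, for fixed $\alpha\ge1/2$ and $c\in\{1,2,3\}$: a $(c(1+\beta),\lambda)$-estimate.*
3. *With $\tilde O(1/\alpha)$ words, for fixed $\alpha\in[4/N,1/2]$: a $(1+\beta,\lambda)$-estimate.*
4. *With $\tilde O((64/\beta)^D)$ words, for doubling dimension at most $D$ and simultaneously for all $\alpha$: a $((1+\beta)^2,\lambda)$-estimate.*

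*Proof.* We run the relevant algorithm for every radius in
$$\Gamma=\{0\}\cup\{d_{\min}(1+\beta)^i:0\le i\le\lceil\log_{1+\beta}(d_{\max}/d_{\min})\rceil\},$$
each with failure probability $\delta/|\Gamma|$. Assume that all runs succeed. There is a radius $\gamma^*\in\Gamma$ with $\Delta^\alpha\le\gamma^*\le(1+\beta)\Delta^\alpha$.

In each case below, $\hat\gamma$ is the least radius that passes a test which $\gamma^*$ also passes. Hence $\hat\gamma\le(1+\beta)\Delta^\alpha$, and it remains to check that the output is at least $\Delta^{\alpha-\lambda\tau}$.

(1) For $\alpha\le1/2$, use Theorem 1 with accuracy $\lambda/3$ and the test $\hat C(\gamma)\ge(1-\lambda/3)\alpha N^2$. Return $2\hat\gamma$. Then
$$C(2\hat\gamma)\ge\frac{1-\lambda/3}{1+\lambda/3}\,\alpha N^2\ge(1-\lambda)\alpha N^2,$$
as required. For $\alpha\ge1/2$, use Corollary 1 with the test $\hat F(\gamma)\le(1+\lambda)\tau N^2$. Return $5\hat\gamma$. Then $F(5\hat\gamma)\le(1+\lambda)\tau N^2$, as required.

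(2) The test is acceptance by the $c$-tester with $m=\max\{\tau N^2/2,\,1/2\}$. Return $c\hat\gamma$. Since $f(c\hat\gamma)<(1+\lambda)m$, either $F(c\hat\gamma)\le(1+\lambda)\tau N^2$ or $F(c\hat\gamma)=0$.

(3) The analysis of the 1-tester uses no property of the predicate $\mathrm{dist}(x,y)>r$, because no weight exceeds $\zeta$. We may therefore apply it to the $(C(\gamma)-N)/2$ pairs $x<y$ with $\mathrm{dist}(x,y)\le\gamma$. Take
$$m=((1-\lambda)\alpha N^2-N)/2\ge\alpha N^2/8,$$
so that $N/z\le8/\alpha$. The test is rejection, and we return $\hat\gamma$. The radius $\gamma^*$ is rejected because $(\alpha N^2-N)/2\ge(1+\lambda)m$. Every rejected radius $\gamma$ has $C(\gamma)>(1-\lambda)\alpha N^2$.

(4) Argue as in (1), using Theorem 2 and Corollary 2 with $\varepsilon=\beta$. Return $\hat\gamma$ and $(1+\beta)\hat\gamma$, respectively. ∎

## 6 Lower Bounds

In this section, $s\ge1$ is the number of points that the algorithm may store.

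### 6.1 Randomized Algorithms

Consider an algorithm that returns a $(c,1/2)$-estimate with probability at least $2/3$. Run it with the same random bits on two streams that have no valid output in common. Both outputs are valid with probability at least $1/3$, so the runs differ with probability at least $1/3$. This remains true if the pair of streams is drawn at random.

**Theorem 5.** *Let $\alpha\ge1/2$. Then $s=\Omega(\Phi_1)$ if $c<2$, $s=\Omega(\Phi_2)$ if $c<3$, and $s=\Omega(\Phi_3)$ if $c<5$. If correctness is required only for doubling dimension at most $D$, the same bounds hold with $\min\{\Phi_i,2^{D/2}\}$ in place of $\Phi_i$.*

*Proof.* Let $m=(1-\alpha)N^2/2$. If $f(1)\le m/2$, every valid output is at most $c$. If more than $3m/2$ pairs $x<y$ have distance at least $g$, every valid output is at least $g$.

Let $b=\lfloor3m/N\rfloor+1\le4z$. For an integer $n$ with $nb\le N/2$, draw $J$ uniformly from $\{1,\dots,n\}$. The stream presents $b$ consecutive copies of each of the sites $v_1,\dots,v_n$, in this order. It then presents copies of a site $y$ until the window starts at the first copy of $v_J$, and the query is made. At that time the window contains at least $N/2$ copies of $y$. So there are more than $3m/2$ pairs formed by a copy of $v_J$ and a copy of $y$.

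We put two metrics on the sites, called *small* and *large*.

*Ratio below 2.* Take $n=4s$. In the small metric, all distances between distinct sites are $1$. The large metric differs only in that $\mathrm{dist}(v_J,y)=2$. No output is valid for both.

Before $y$ arrives, the run does not depend on $J$. The two runs can differ only if a copy of $v_J$ is stored when $y$ first arrives. This has probability at most $s/n=1/4$, a contradiction. So the condition $nb\le N/2$ must fail, and $s=\Omega(N/z)$.

*Ratio below $2a+1$, for $a\in\{1,2\}$.* Take $\ell=10s$ and $n=100s^2$. For $a=2$, assume also that $nb\le\sqrt m$.

In the small metric, all distances between distinct sites $v_i$ equal $a$. The large metric is the same on these sites, except that $\mathrm{dist}(v_J,v_i)=2a$ for $i\ge J+\ell$. The distances from $y$ are as follows.

| $\mathrm{dist}(y,v_i)$ | $i<J$ | $i=J$ | $J<i<J+\ell$ | $i\ge J+\ell$ |
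|---|---|---|---|---|
| small | $a+1$ | $1$ | $1$ | $1$ |
| large | $a+1$ | $2a+1$ | $a+1$ | $1$ |

Both are metrics. Triangles without $y$ have sides in $\{a,2a\}$. In the large metric, a triangle containing $y$ and $v_J$ has sides $(2a+1,a+1,a)$ or $(2a+1,1,2a)$. Every other triangle has one side $a$ and two sides in $\{1,a+1\}$, and is valid because $a\le2$.

In the small metric, $f(1)=0$ if $a=1$, and $f(1)\le(nb)^2/2\le m/2$ if $a=2$. In the large metric, every valid output is at least $2a+1>c$. So no output is valid for both.

Consider the run on the small metric, which does not depend on $J$ before $y$ arrives. A distance on which the metrics disagree can be evaluated only if one of the following occurs.

- A copy of $v_J$ is stored when $v_{J+\ell}$ first arrives. That copy is then stored at the first arrivals of $\ell$ different sites. At most $s$ points are stored at each of the $n$ first arrivals, so this occurs for at most $sn/\ell$ values of $J$.
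- A copy of some $v_i$ with $J\le i<J+\ell$ is stored when $y$ first arrives. This occurs for at most $s\ell$ values of $J$.

The runs therefore differ with probability at most $s/\ell+s\ell/n=1/5$, a contradiction. So one of the conditions on $n$ must fail. For $a=1$ this means $100s^2b>N/2$. For $a=2$ it means $100s^2b>\sqrt m$, because $\sqrt m\le N/2$. These are the stated bounds.

Finally, all these streams have at most $100s^2+1$ distinct points. Their doubling dimension is thus at most $D$ unless $100s^2+1>2^D$, which proves the last claim. ∎

**Theorem 6.** *If $4/N\le\alpha\le1/2$ and $c<2$, then $s=\Omega(1/\alpha)$.*

*Proof.* We may assume that $\alpha$ is below a small constant. Both streams have $N$ points. In the first, all distances between distinct points are $2$. Since $N<\alpha N^2/2$, every valid output is at least $2$.

Among the first $\lfloor N/2\rfloor$ points, choose $n=\Omega(1/\alpha)$ disjoint blocks of $b=\lceil3\alpha N/2\rceil$ points. In the second stream, the points of one uniformly random block are at distance $1$ from the last $\lceil N/2\rceil$ points. All other distances are unchanged. This is a metric with $C(1)\ge bN\ge3\alpha N^2/2$, so every valid output is at most $c$.

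The runs can differ only if a point of the chosen block is stored after step $\lfloor N/2\rfloor$. This has probability at most $s/n$, so $s\ge n/3$. ∎

Theorems 4–6 establish the table in Section 1.2.

### 6.2 Deterministic Algorithms

**Theorem 7.** *Let $\alpha\in(0,1)$, and let $N=g^p$ for integers $g,p\ge2$. A deterministic algorithm that returns a $(c,1/2)$-estimate with $c<p$ has $s\ge\tau N^{1/p}/(4p)$.*

*Proof.* Suppose that $s<\tau g/(4p)$. Number the points $0,\dots,N-1$. For each $j$, split them into consecutive *$j$-blocks* of length $g^j$. Let $d(u,v)$ be the least $j$ such that $u$ and $v$ share a $j$-block. This is a metric with $C(p-1)=N^2/g<\alpha N^2/2$. So the output on $d$ is at least $p$.

In the run on $d$, let $\ell(x)$ be the largest distance from $x$ to a later point that arrives while $x$ is stored, or $0$ if there is none. Define
$$\varphi(u)=\max\Big\{0,\ \max_x\big(\ell(x)-1-d(x,u)\big)\Big\},\qquad d'(u,v)=\min\{d(u,v),\ 1+\varphi(u)+\varphi(v)\}.$$
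The function $\varphi$ is nonnegative and 1-Lipschitz for $d$, so $d'$ is a metric.

If the distance between $x<y$ is evaluated, then $x$ was stored when $y$ arrived. Hence $d(x,y)\le\ell(x)\le1+\varphi(x)$, and $d'(x,y)=d(x,y)$. The run on $d'$ is therefore identical to the run on $d$.

A point $x$ with $\ell(x)=j\ge2$ is stored at the end of its $(j-1)$-block. So there are at most $sN/g^{j-1}$ such points. Each makes $\varphi$ positive only on its own $(j-2)$-block. Summing over $j$, we find that $\varphi$ is positive on at most $psN/g$ points.

Under $d'$ we thus have $F(1)\le2psN^2/g<\tau N^2/2$. Every valid output is then at most $c<p$, a contradiction. ∎

## 7 Conclusions

We have shown that both tails of the distance distribution of a sliding window can be summarized in polylogarithmic memory in any metric space. The optimal ratios are 2 for the lower tail and 5 for the upper tail. Apart from the breakpoints 2, 3 and 5 themselves, we have determined the memory required at every constant ratio above 1, up to polylogarithmic factors.

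We have not optimized the constants or the dependence on $\lambda$, and a practical implementation would need to improve both. Our lower bounds concern algorithms that access points through distances. The corresponding thresholds for high-dimensional Euclidean streams, where coordinates are available, remain to be found.
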